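# ON PRECOLLAPSIBILITY, TOTAL POSITIVITY AND GRAPH MINORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Totally positive (MTP₂) distributions are considered, on finite totally ordered state spaces of unrestricted size and with zero probabilities permitted. Let $G$ be an undirected graph over $N$ and $H$ a graph over $T\subset N$. It is shown that every totally positive $H$-Markovian distribution is a marginal of a totally positive $G$-Markovian distribution if and only if $H$ is a minor of $G$ rooted in $T$. If it is not, then an explicit distribution is not even a limit of such marginals, $G$ being fixed. An analogous theorem holds for hypergraphs and factorizable distributions. Precollapsibility in this framework turns out to be NP-complete for graphs, a disjoint-paths condition for hypergraphs, and the same as collapsibility when zeros are excluded. Totally positive pairwise models have infinitely many different marginal classes on three variables.

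## 1. Introduction

Asmussen and Edwards [3] and Frydenberg [7] determined when the marginals of a loglinear or graphical model form the model of the induced hypergraph or graph. Studený [16] asked more generally whether they form the model of *some* hypergraph or graph, and called this property *precollapsibility*. He proved that it always holds for graphs among all discrete distributions, and for hypergraphs among strictly positive ones. In both cases the marginal model remembers only which observed nodes are joined through hidden ones. He also found that the answer depends on the class of distributions in which one works, and he proposed precollapsibility as a criterion for choosing a method of structural description.

Here the question is answered for *totally positive* distributions. This class contains the ferromagnetic models of statistical physics. It is closed under marginalization [8], and it is a standard setting for graphical models of positive dependence [6, 11]. The constructions of [16] cannot be used in it, since they let one hidden variable store the values of all its neighbours.

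There is an obvious substitute. A connected set of hidden nodes can carry copies of *one* observed variable, so that a graph simulates each of its rooted minors. The main result says that nothing else is possible. With finite ordered state spaces of arbitrary size, the totally positive model of $H$ is contained in the marginal of the totally positive model of $G$ exactly when $H$ is a rooted minor of $G$ (Theorem 4.1). The minor relation thus has a purely probabilistic description. For instance, one explicit totally positive distribution of five ternary variables is not a marginal of any discrete totally positive Markovian distribution on any planar graph. Without total positivity, a star with five leaves would produce it.

Theorem 5.1 is the corresponding result for hypergraphs, and Theorem 5.2 treats strictly positive distributions. Each of the three theorems yields a criterion for precollapsibility. All rest on the procedure of Section 3, which removes hidden nodes by deletion and contraction while retaining chosen interactions among the observed variables. The counterexample in Section 6 shows that marginals of totally positive hypergraph models cannot be described by finitely many objects over $T$. Related work and the limits of the results are discussed at the end.

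## 2. Basic concepts

### 2.1. TOTALLY POSITIVE DISTRIBUTIONS

Throughout, $N$ is a finite set and $\emptyset\ne T\subset N$. Nodes in $T$ are *observed* and the others are *hidden*. Each state space $\mathbf X_i$ is a nonempty finite interval of integers, and $\mathbf X_A=\prod_{i\in A}\mathbf X_i$. A *potential* over $A$ is a nonnegative function on $\mathbf X_A$, and a distribution is a potential summing to one. The marginal of $P$ for $A$ is written $P^A$, and $\mathcal L^T=\{P^T;\,P\in\mathcal L\}$. As in [16], a class of distributions contains members on all possible state spaces.

A potential is *totally positive* if
$$P(z)\,P(z')\le P(z\wedge z')\,P(z\vee z')\quad\text{for all }z,z',$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Its support is then closed under $\wedge$ and $\vee$. Products of totally positive potentials are totally positive. So is the exponential of a convex function of a sum of nondecreasing functions of single variables.

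We use the theorem of Ahlswede and Daykin [1]. If nonnegative functions on a finite product of chains satisfy $\beta(y)\gamma(y')\le\alpha(y\wedge y')\delta(y\vee y')$ for all $y,y'$, then $\sum\beta\cdot\sum\gamma\le\sum\alpha\cdot\sum\delta$. It implies that marginals of totally positive potentials are totally positive.

Let $Q$ be a strictly positive potential over $T$, and let $e_i$ be the $i$-th unit vector. A *square* with *bottom* $x$ and *directions* $i\ne k$ consists of four points $x,\ x+e_i,\ x+e_k,\ x+e_i+e_k$ of $\mathbf X_T$. Its *sides* are the four pairs of points differing by a unit vector. The two sides containing $x$ are *lower* and the other two are *upper*. Its *cross ratio* is
$$\frac{Q(x)\,Q(x+e_i+e_k)}{Q(x+e_i)\,Q(x+e_k)},$$
and it is *neutral* if this ratio equals 1.

For $L\subset T$ with $|L|\ge2$, we say that $Q$ has an *$L$-interaction* if for some $x$
$$\sum_{A\subset L}(-1)^{|L\setminus A|}\log Q\Big(x+\sum_{i\in A}e_i\Big)\ne0 .$$
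For any distinct $i,k\in L$, this expression is a signed sum of logarithms of cross ratios with directions $i,k$.

### 2.2. UNDIRECTED GRAPHS

Edges of a graph are called *lines*. A potential $P$ over $N$ is *$G$-Markovian* if, for every partition $N=A\cup B\cup C$ with no line between $A$ and $B$,
$$P(a,b,c)\,P(a',b',c)=P(a,b',c)\,P(a',b,c) \tag{1}$$
for all $a,a'\in\mathbf X_A$, $b,b'\in\mathbf X_B$, $c\in\mathbf X_C$. For distributions this is the usual global Markov property, because any two sets separated by $C$ can be enlarged to such a partition. The class of totally positive $G$-Markovian distributions is denoted by $\mathcal M_{tp}(G)$.

The induced subgraph on $T$ is $G_T$. The *marginal graph* $G^T$ joins two observed nodes if they are connected by a path whose inner nodes are all hidden. A *hidden component* is a connected component $D$ of the subgraph induced on $N\setminus T$, and $\partial D$ is the set of its observed neighbours. By [16, Theorem 3.1], marginals of $G$-Markovian distributions are $G^T$-Markovian. Hence $\mathcal M_{tp}(G)^T\subset\mathcal M_{tp}(G^T)$.

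### 2.3. HYPERGRAPHS

A *hypergraph* $\mathcal C$ over $N$ is a family of subsets with union $N$; comparable sets are allowed. *The graph of* $\mathcal C$ joins two nodes that lie in a common set, and paths and components refer to this graph.

A potential is *$\mathcal C$-factorizable* if it is a product of potentials over the sets of $\mathcal C$. It is *weakly $\mathcal C$-factorizable* if it is a limit of such products on a fixed domain. In both cases it is Markovian for the graph of $\mathcal C$. The class of totally positive $\mathcal C$-factorizable distributions is denoted by $\mathcal F_{tp}(\mathcal C)$. The individual factors need not be totally positive.

The *marginal hypergraph* $\mathcal C^T$ consists of the maximal sets among the members of $\mathcal C$ contained in $T$ and the boundaries $\partial D$ of hidden components. Summing over each hidden component separately gives $\mathcal F_{tp}(\mathcal C)^T\subset\mathcal F_{tp}(\mathcal C^T)$.

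Suppose that a strictly positive $Q$ over $T$ has an $L$-interaction. If $Q$ is weakly $\mathcal D$-factorizable, then $L$ lies in a set of $\mathcal D$, since otherwise the alternating sum vanishes for every factor. If $Q$ is $H$-Markovian, then $L$ is complete in $H$, since by (1) squares with nonadjacent directions are neutral.

### 2.4. ROOTED MINORS

*Branch sets* in a graph over $N$ are pairwise disjoint connected sets $B_i$, $i\in T$, with $i\in B_i$.

A graph $H$ over $T$ is a *rooted minor* of $G$ if there are branch sets such that, for every line $i-k$ of $H$, some line of $G$ joins $B_i$ to $B_k$. A hypergraph $\mathcal D$ over $T$ is a *rooted minor* of $\mathcal C$ if there are branch sets such that, for every $L\in\mathcal D$, some $K\in\mathcal C$ meets all $B_i$ with $i\in L$.

## 3. Elimination of hidden variables

In Lemmas 3.1–3.4, $P$ is a totally positive potential over $N$ whose marginal $Q=P^T$ is strictly positive. For a hidden node $w$ and $x\in\mathbf X_T$, let $\kappa^w_x$ be the conditional distribution of the variable $w$ given $x$. Total positivity of $P^{T\cup\{w\}}$ gives
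$$\kappa^w_x(y')\,\kappa^w_{x'}(y)\le\kappa^w_x(y)\,\kappa^w_{x'}(y')\qquad\text{for }x\le x',\ y\le y'. \tag{2}$$
In particular, $\kappa^w_x$ is stochastically nondecreasing in $x$.

A side $\{x,x'\}$ is *active* for $w$ if $\kappa^w_x\ne\kappa^w_{x'}$. A square is *simple* for $w$ if it has two opposite sides that are not active. In a simple square, opposite sides are both active or both inactive. Moreover,

> (∗) a square fails to be simple iff both its lower sides are active or both its upper sides are active.

Indeed, suppose that one lower and one upper side are inactive. Either they are opposite, or they form a path from the bottom to the top, and then all four distributions coincide by monotonicity. The other implication is clear.

**LEMMA 3.1** *Every neutral square is simple for every hidden node.*

*Proof.* Let $\alpha,\beta,\gamma,\delta$ be the conditional distributions of $w$ at $x,\ x+e_i,\ x+e_k,\ x+e_i+e_k$. Since the square is neutral, total positivity gives $\beta(y)\gamma(y')\le\alpha(y\wedge y')\delta(y\vee y')$.

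For a state $s$, let $a_s,b_s,c_s,d_s$ be the four probabilities of $\{y\ge s\}$. They satisfy $a_s\le b_s\le d_s$ and $a_s\le c_s\le d_s$. The Ahlswede–Daykin theorem, applied on $\{y\ge s\}$ and on $\{y<s\}$, yields
$$b_sc_s\le a_sd_s,\qquad(1-b_s)(1-c_s)\le(1-a_s)(1-d_s).$$
From $(d_s-b_s)(d_s-c_s)\ge0$ and the first inequality we get $d_s(b_s+c_s)\le d_s(d_s+a_s)$. Hence $b_s+c_s\le a_s+d_s$, which is trivial if $d_s=0$. The same reasoning for the complementary probabilities gives the reverse inequality. Consequently $(d_s-b_s)(d_s-c_s)=b_sc_s-a_sd_s\le0$. Thus for each $s$, either $a_s=c_s$ and $b_s=d_s$, or $a_s=b_s$ and $c_s=d_s$.

If one of these alternatives holds for all $s$, the square is simple. Otherwise there are states $s\neq s'$ with
$$a_s=c_s<b_s=d_s,\qquad a_{s'}=b_{s'}<c_{s'}=d_{s'}.$$
Interchanging $i$ and $k$ if necessary, assume $s<s'$. Put $I=\{y<s\}$ and $J=\{s\le y<s'\}$. Then $\alpha(I)=\gamma(I)>0$ and $\alpha(J)>\gamma(J)$. But (2) gives $\alpha(J)\gamma(I)\le\alpha(I)\gamma(J)$, a contradiction. □

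The next lemma shows that neutral squares can force other squares to be simple. Consider a box $\{x+u;\ u\in\{0,\dots,r\}^L\}\subset\mathbf X_T$ with $L\subset T$, and number the elements of $L$ as $1,2,\dots$. The *level* of a square in the box is the sum of the coordinates of $u$ at its bottom. The box is a *kink* of $Q$ in either of two cases.

- **First kind.** Here $|L|=2$ and all squares of level other than $r-1$ are neutral. The *key squares* are the $r$ squares of level $r-1$.
- **Second kind.** Here $|L|\ge3$, $r=2$ and all squares of level other than $|L|-2$ are neutral. The only *key square* has directions $1,2$ and bottom $u=(0,0,1,\dots,1)$.

If a key square is not neutral, then $Q$ has an $L$-interaction. For the second kind, take the alternating sum over $u\in\{0,1\}^L$. Among its squares with directions $1,2$, all except the key square have level below $|L|-2$.

**LEMMA 3.2** *Let $w$ be a hidden node. In a kink of the first kind, at most two squares are not simple for $w$. In a kink of the second kind, the key square is simple for $w$.*

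*Proof.* By Lemma 3.1, an active side stays active when it is moved across a neutral square to the opposite side.

For the first kind, suppose that two key squares, with bottoms $(a,b)$ and $(a',b')$ where $a<a'$ and $b>b'$, have all their lower sides active. Move the side from $(a,b)$ in direction 1 down until it starts at $(a,b')$. Move the side from $(a',b')$ in direction 2 to the left until it starts at $(a,b')$. Only squares of level below $r-1$ are crossed. The neutral square with bottom $(a,b')$ then has both lower sides active, contrary to (∗) and Lemma 3.1.

So at most one key square has both lower sides active. The symmetric argument, ending at the square with bottom $(a',b)$, gives the same for upper sides. The claim follows from (∗).

For the second kind, let $u$ be the bottom of the key square. If both its lower sides are active, move them by $-e_3$. The squares crossed have level $|L|-3$, and we obtain two active lower sides of the neutral square with bottom $u-e_3$. If both its upper sides are active, move them by $+e_3$. The squares crossed have level $|L|-1$, and we obtain two active upper sides of the neutral square with bottom $u+e_3$. Both conclusions are impossible. □

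Whether a hidden node is deleted or contracted is decided by the support of $P$ alone.

**LEMMA 3.3** *Suppose that $P$ is $G$-Markovian and $T\ne N$. Then there are a hidden node $w$, a node $i\in T$ and a nondecreasing map $t:\mathbf X_i\to\mathbf X_w$ such that*

1. *$\kappa^w_x(t(x_i))>0$ for all $x\in\mathbf X_T$;*
2. *if $t(x_i-1)<t(x_i)$, then the side $\{x-e_i,x\}$ is active for $w$;*
3. *$t$ is constant, or $w-i$ is a line of $G$.*

*If $P$ is strictly positive, then $t$ can be taken constant.*

*Proof.* For $x\in\mathbf X_T$, the hidden configurations $y$ with $P(x,y)>0$ form a nonempty lattice. Let $\ell(x)$ be its least and $g(x)$ its greatest element. As the support of $P$ is a lattice, both maps are nondecreasing, and
$$\ell(x\vee x')=\ell(x)\vee\ell(x'),\qquad g(x\wedge x')=g(x)\wedge g(x'). \tag{3}$$
By taking the meet of $(x,g(x))$ and $(x',\ell(x'))$, one also obtains
$$x\le x'\ \text{ and }\ \ell_w(x')\le g_w(x)\quad\Longrightarrow\quad\kappa^w_x(\ell_w(x'))>0. \tag{4}$$

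Let $\mathbf 0$ and $\mathbf 1$ be the least and greatest points of $\mathbf X_T$. If $\ell_w(\mathbf 1)\le g_w(\mathbf 0)$ for some hidden $w$, then the constant $t=\ell_w(\mathbf 1)$ works by (4). This case occurs whenever $P$ is strictly positive. Assume from now on that $\ell_w(\mathbf 1)>g_w(\mathbf 0)$ for all hidden $w$.

Let $p_i$ be the point that is maximal in coordinate $i$ and minimal elsewhere, and let $q_i$ be minimal in coordinate $i$ and maximal elsewhere. Say that $w$ is *tied* to $i$ if $\ell_w(p_i)>g_w(q_i)$.

Take any hidden $w$. By (3) there are $i$ and $k$ with $\ell_w(\mathbf 1)=\ell_w(p_i)$ and $g_w(\mathbf 0)=g_w(q_k)$. If $i\ne k$, then $p_i\le q_k$, so $\ell_w(p_i)\le g_w(q_k)$, contrary to the assumption. Thus $w$ is tied to $i$. Fix this $i$, and let $W\ne\emptyset$ be the set of all nodes tied to it.

Some node of $W$ is adjacent to $i$. To see this, observe that
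$$(p_i,\ \ell(p_i))\qquad\text{and}\qquad(\mathbf 0,\ \ell(p_i)\wedge g(q_i))$$
both lie in the support, and that they differ only on $\{i\}\cup W$. If no line joined $i$ to $W$, then by (1) the configuration $(p_i,\ \ell(p_i)\wedge g(q_i))$ would lie in the support too. This contradicts the minimality of $\ell(p_i)$.

Now let $w\in W$ be adjacent to $i$. Write $q_i(a)$ for the point with coordinate $i$ equal to $a$ and all other coordinates maximal, and put $t(a)=\ell_w(q_i(a))$. Since $\ell_w(q_i)\le g_w(q_i)<\ell_w(p_i)$, formula (3) gives $\ell_w(p_i)=\ell_w(\mathbf 1)\ge t(a)$.

If $x_i=a$, then $x\ge q_i(a)\wedge p_i$. Therefore
$$g_w(x)\ge\min\{g_w(q_i(a)),\,g_w(p_i)\}\ge t(a),$$
and (4) gives property 1.

Finally, suppose $x_i=a$ and $t(a-1)<t(a)$. From $q_i(a)=x\vee q_i(a-1)$ and (3) we get $\ell_w(x)=t(a)$, whereas $\ell_w(x-e_i)\le t(a-1)$. Hence $\kappa^w_x$ and $\kappa^w_{x-e_i}$ have different supports, which gives property 2. □

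**LEMMA 3.4** *Suppose that $P$ is $G$-Markovian, and let $m=|N\setminus T|$. Then there are branch sets $B_i$ in $G$ and a strictly positive potential $Q^*$ on $\mathbf X_T$ with the following properties.*

*(a) $Q^*$ is Markovian for the graph over $T$ that joins $i$ and $k$ whenever a line of $G$ joins $B_i$ to $B_k$.*

*(b) If $G$ is the graph of $\mathcal C$ and $P$ is weakly $\mathcal C$-factorizable, then $Q^*$ is weakly factorizable for the sets $\{i\in T;\ K\cap B_i\ne\emptyset\}$, $K\in\mathcal C$.*

*(c) If $P$ is strictly positive, then $B_i=\{i\}$ for all $i$.*

*(d) $Q^*$ and $Q$ have the same cross ratio on every neutral square of $Q$, on the key square of every kink of the second kind, and on all but at most $2m$ squares of every kink of the first kind.*

*Proof.* We use induction on $m$. For $m=0$ take $Q^*=Q$. Otherwise choose $w,i,t$ by Lemma 3.3, with $t$ constant if $P$ is strictly positive. Define a potential over $N\setminus\{w\}$ by substitution,
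$$P'(z)=P(z,\,t(z_i)).$$
It is totally positive, because the substitution commutes with $\wedge$ and $\vee$. It is strictly positive if $P$ is.

If $t$ is constant, obtain $G'$ and $\mathcal C'$ by deleting $w$. Otherwise obtain them by replacing $w$ with its neighbour $i$, that is, by contracting the line $w-i$. Then $P'$ is $G'$-Markovian. Indeed, given a partition as in (1) for $G'$, add $w$ to $C$ in the first case and to the part containing $i$ in the second. The result is such a partition for $G$, and (1) for $P$ gives (1) for $P'$. The substitution also turns a weak $\mathcal C$-factorization into a weak $\mathcal C'$-factorization.

The marginal of $P'$ for $T$ is $Q'(x)=Q(x)\,\rho(x)$, where $\rho(x)=\kappa^w_x(t(x_i))>0$. By property 2 of Lemma 3.3, $\rho$ takes the same value at both ends of every inactive side. Hence $Q'$ and $Q$ have the same cross ratio on every square that is simple for $w$.

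By Lemma 3.1, neutral squares of $Q$ remain neutral, so kinks remain kinks. By Lemma 3.2, the key squares of kinks of the second kind keep their cross ratios, and in each kink of the first kind at most two cross ratios change. Apply the induction hypothesis to $P'$, and add $w$ to $B_i$ if $t$ was not constant. □

The last lemma shows that large hidden state spaces produce no new limits. A similar use of Carathéodory's theorem appears in [15].

**LEMMA 3.5** *Let distributions $P_n\in\mathcal M_{tp}(G)$ have a common observed domain $\mathbf X_T$, and let $P_n^T\to Q$. Then $Q=P^T$ for some $P\in\mathcal M_{tp}(G)$. If all $P_n$ are $\mathcal C$-factorizable, then $P$ can be taken weakly $\mathcal C$-factorizable.*

*Proof.* Put $d=|\mathbf X_T|$. For a hidden $w$, the vector $P_n^T\in\mathbb R^d$ is the sum of the vectors $P_n^{T\cup\{w\}}(\cdot,y)$, $y\in\mathbf X_w$. By Carathéodory's theorem it is a nonnegative combination of at most $d$ of them. So $P_n$ can be multiplied by a nonnegative function of the variable $w$, with at most $d$ nonzero values, without changing $P_n^T$. This multiplication preserves total positivity, property (1) and factorization.

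Do this for all hidden nodes in turn. After relabelling states in increasing order and adding null states, every hidden state space is $\{1,\dots,d\}$. Take for $P$ the limit of a convergent subsequence. □

## 4. Precollapsibility for undirected graphs

In this section rooted minors are recognized by means of one test distribution.

Let $\mathcal D$ be a hypergraph over $T$ and $m\ge0$. Only the sets $L\in\mathcal D$ with $|L|\ge2$ enter the construction. Put
$$r_L=s_L=2m+1\quad\text{if }|L|=2,\qquad\qquad r_L=2,\ \ s_L=|L|-1\quad\text{if }|L|\ge3 .$$
Let $\mathbf X_i=\{0,\dots,\sum_{L\ni i}r_L\}$. Divide it into consecutive intervals $[o_{L,i},\,o_{L,i}+r_L]$, one for each $L\ni i$, which overlap only in endpoints. Put
$$u_{L,i}(x_i)=\min\{(x_i-o_{L,i})_+,\ r_L\},$$
where $a_+=\max\{a,0\}$. The *test distribution* is
$$Q_{\mathcal D,m}(x)\ \propto\ \prod_L\,2^{\left(\sum_{i\in L}u_{L,i}(x_i)-s_L\right)_+}.$$
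It is strictly positive, totally positive and $\mathcal D$-factorizable. It does not depend on $m$ unless $\mathcal D$ contains a two-element set.

**LEMMA 4.1** *If $Q=Q_{\mathcal D,m}$ in Lemma 3.4, then $Q^*$ has an $L$-interaction for every $L\in\mathcal D$ with $|L|\ge2$.*

*Proof.* Let each $x_i$ with $i\in L$ range over its interval for $L$, and fix the other coordinates. On this box all factors except the one for $L$ are constant. So the squares of level $s_L-1$ have cross ratio 2, and all other squares are neutral. The box is therefore a kink of $Q$ whose key squares are not neutral, and there are $2m+1$ of them if $|L|=2$. By Lemma 3.4(d), it is a kink of $Q^*$ with a key square that is not neutral. □

**THEOREM 4.1** *Let $G$ be a graph over $N$ and $H$ a graph over $T$. Let $\mathcal D$ consist of the maximal complete sets of $H$, and put $m=|N\setminus T|$. The following conditions are equivalent.*

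*(i) $H$ is a rooted minor of $G$.*

*(ii) $\mathcal M_{tp}(H)\subset\mathcal M_{tp}(G)^T$.*

*(iii) $Q_{\mathcal D,m}$ is a limit of members of $\mathcal M_{tp}(G)^T$ defined on its domain.*

*Remark.* The hidden state spaces are unrestricted, and in (iii) they may grow along the sequence. If every line of $H$ lies in a triangle, then the same test distribution serves for all graphs $G$, whatever their size.

*Proof.* Assume (i), and let $Q\in\mathcal M_{tp}(H)$. Give each node of $B_i$ the state space $\mathbf X_i$, and give each remaining node a single state. Put $P(z)=Q(z_T)$ if $z$ is constant on every branch set, and $P(z)=0$ otherwise. Then $P$ is totally positive and $P^T=Q$.

To check (1), we may suppose by symmetry that its left side is positive. The two configurations on that side then come from points $x,x'\in\mathbf X_T$. If $x_i\ne x_i'$, then $B_i$ avoids $C$. Being connected, it lies in $A$ or in $B$. The nodes $i$ with $x_i\ne x'_i$ thus split into two sets, and no line of $H$ joins these sets. So (1) for $P$ is an instance of (1) for $Q$. This proves (ii).

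Condition (ii) implies (iii), since $Q_{\mathcal D,m}\in\mathcal M_{tp}(H)$.

Assume (iii). By Lemma 3.5, $Q_{\mathcal D,m}=P^T$ for some $P\in\mathcal M_{tp}(G)$. Take the branch sets and the potential $Q^*$ of Lemma 3.4. By Lemma 4.1, every $L\in\mathcal D$ is complete in the graph described in Lemma 3.4(a). This is (i). □

In particular, the largest number of nodes of $G$ on which all totally positive distributions arise as marginals is the order of the largest complete minor of $G$.

Call $G$ *precollapsible onto* $T$ if $\mathcal M_{tp}(G)^T=\mathcal M_{tp}(H)$ for some graph $H$ over $T$. The same term is used for hypergraphs, with $\mathcal F_{tp}$ in place of $\mathcal M_{tp}$. The following lemma bounds the possible candidates from below.

**LEMMA 4.2** *For every $L\in\mathcal C^T$ with $|L|\ge2$ there is a strictly positive $P\in\mathcal F_{tp}(\mathcal C)$ such that $P^T$ has an $L$-interaction.*

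*Proof.* The potential $R=1+\prod_{i\in L}x_i$ of binary variables is totally positive and has an $L$-interaction. If $L\in\mathcal C$, normalize $R$ and give the other nodes a single state.

Otherwise $L=\partial D$ for a hidden component $D$. Let the nodes of $L\cup D$ be binary, and give the others a single state. Assign to each line inside $D$ the factor $\varepsilon$ if its two variables differ, and 1 otherwise. Assign to each line $i-w$ with $i\in L$, $w\in D$ the factor $\varepsilon$ if $y_w>x_i$, and 1 otherwise. For $0<\varepsilon<1$ the product is totally positive. Its marginal tends to $R$ as $\varepsilon\to0$, so a small $\varepsilon$ will do. □

**COROLLARY 4.1** *A graph $G$ is precollapsible onto $T$ iff $G^T$ is a rooted minor of $G$. Deciding this for given $G$ and $T$ is NP-complete. For fixed $|T|$ it can be decided in polynomial time.*

*Proof.* If $G^T$ is a rooted minor, then $\mathcal M_{tp}(G)^T=\mathcal M_{tp}(G^T)$ by Theorem 4.1.

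Conversely, let $\mathcal M_{tp}(G)^T=\mathcal M_{tp}(H)$. Then $H$ is a rooted minor by Theorem 4.1. Lemma 4.2, applied to the hypergraph of lines and single nodes of $G$, shows that $H$ contains $G^T$. So $G^T$ is a rooted minor too.

Branch sets certify membership in NP. For hardness we use the NP-complete problem of joining given pairs $a_j,b_j$ of distinct terminals by pairwise disjoint paths [9]. We may assume that each pair is joined by some path avoiding the other terminals. Let $T$ be the set of terminals, and add all lines between terminals from different pairs. Then $G^T$ is complete.

Disjoint paths give the required branch sets by cutting each path in two. Conversely, given branch sets for $G^T$, each $B_{a_j}\cup B_{b_j}$ contains a path from $a_j$ to $b_j$. These paths are disjoint and use no added line.

For a fixed number of roots, rooted minors can be detected in polynomial time [14]. □

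## 5. Precollapsibility for hypergraphs

In this section the Markov property is replaced by factorization. Afterwards zeros are excluded.

**THEOREM 5.1** *Let $\mathcal C$ be a hypergraph over $N$ and $\mathcal D$ a hypergraph over $T$, and put $m=|N\setminus T|$. The following conditions are equivalent.*

*(i) $\mathcal D$ is a rooted minor of $\mathcal C$.*

*(ii) $\mathcal F_{tp}(\mathcal D)\subset\mathcal F_{tp}(\mathcal C)^T$.*

*(iii) $Q_{\mathcal D,m}$ is a limit of members of $\mathcal F_{tp}(\mathcal C)^T$ defined on its domain.*

*Proof.* Assume (i), let $Q=\prod_{L\in\mathcal D}\psi_L$ be totally positive, and define $P$ by copying, as in the proof of Theorem 4.1. For each $L$ choose $K\in\mathcal C$ and nodes $w(L,i)\in K\cap B_i$, $i\in L$. Then $P$ is the product of the factors $\psi_L\big((z_{w(L,i)})_{i\in L}\big)$ and of the indicators of equality along the lines inside the branch sets. Hence $P\in\mathcal F_{tp}(\mathcal C)$, which gives (ii).

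Clearly (ii) implies (iii).

If (iii) holds, then Lemma 3.5 gives a totally positive, weakly $\mathcal C$-factorizable $P$ with $P^T=Q_{\mathcal D,m}$. By Lemmas 4.1 and 3.4(b), for each $L\in\mathcal D$ some $K\in\mathcal C$ meets all $B_i$ with $i\in L$. □

Say that $L\subset T$ is *linked* in $\mathcal C$ if, for some $K\in\mathcal C$, there are pairwise disjoint paths from the nodes of $L$ to $K$ in which all nodes after the first are hidden. Paths with one node are allowed.

**COROLLARY 5.1** *A hypergraph $\mathcal C$ is precollapsible onto $T$ iff every set of $\mathcal C^T$ is linked in $\mathcal C$. This can be decided in polynomial time from the list of sets of $\mathcal C$.*

*Proof.* As in Corollary 4.1, Theorem 5.1 and Lemma 4.2 show that precollapsibility holds iff $\mathcal C^T$ is a rooted minor of $\mathcal C$. In that case every $L\in\mathcal C^T$ is linked, by paths inside the branch sets.

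Conversely, suppose that each $L\in\mathcal C^T$ is linked to some $K$. If $K\subset T$, the paths have one node each. Otherwise $K\setminus T$ lies in one hidden component $D$, and so do all hidden nodes of the paths. Then $L\subset\partial D$, and $L=\partial D$ by maximality. Different sets $L$ therefore use different hidden components. The unions of the paths starting at the individual observed nodes are the required branch sets.

Each pair $L,K$ is tested by one maximum flow computation. □

Let $\mathcal M^+_{tp}$ and $\mathcal F^+_{tp}$ denote the strictly positive members of $\mathcal M_{tp}$ and $\mathcal F_{tp}$.

**THEOREM 5.2** *One has $\mathcal M^+_{tp}(H)\subset\mathcal M^+_{tp}(G)^T$ iff $H$ is a subgraph of $G_T$. One has $\mathcal F^+_{tp}(\mathcal D)\subset\mathcal F^+_{tp}(\mathcal C)^T$ iff every set of $\mathcal D$ lies in a set of $\mathcal C$. Among strictly positive, totally positive distributions, precollapsibility holds iff the boundary of every hidden component is complete in $G$, respectively lies in a set of $\mathcal C$.*

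*Proof.* For sufficiency in the first two statements, give every hidden node a single state. For necessity, apply Lemmas 3.4 and 4.1 to a strictly positive extension of the test distribution. By Lemma 3.4(c), all branch sets are singletons. The last statement follows from the first two together with Lemma 4.2 and the inclusions in Sections 2.2 and 2.3. □

The last condition is the criterion for collapsibility from [3, 7].

## 6. Counterexample

Marginals of directed acyclic graphs on a given set are described by finitely many more general objects [5]. One might hope for a similar remedy when the condition of Corollary 5.1 fails. The following example shows that none exists.

**Example 6.1** Let $T=\{1,2,3\}$. Let $G_m$ be the graph in which each of $m$ hidden nodes is joined to $1,2,3$, with no other lines, and let $\mathcal C_m$ be the hypergraph of its lines. The classes $\mathcal F_{tp}(\mathcal C_m)^T$ increase with $m$. Put $r=2m+1$ and consider, on $\{0,\dots,r\}^2\times\{0,1\}$, the distribution
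$$Q(x)\ \propto\ 2^{\,x_3(x_1+x_2-r)_+}=\prod_{j=1}^{r}\big(1+[x_1\ge j]\,[x_2\ge r+1-j]\,[x_3=1]\big).$$

The $j$-th factor is the sum over a binary hidden variable $y_j$ of three totally positive pairwise factors. Each of them is 0 if $y_j=1$ and the respective condition fails, and 1 otherwise. Hence $Q\in\mathcal F_{tp}(\mathcal C_r)^T$.

However, $Q$ is not a limit of members of $\mathcal F_{tp}(\mathcal C_m)^T$. Suppose it were, and take $Q^*$ from Lemmas 3.5 and 3.4. The face $x_3=1$ is a kink of the first kind with $2m+1$ key squares, none of them neutral for $Q$. So one of them is not neutral for $Q^*$. The parallel square in the face $x_3=0$ is neutral for $Q$, and hence for $Q^*$. Thus $Q^*$ has a $T$-interaction. By Lemma 3.4(b), a set of $\mathcal C_m$ meets three branch sets, which is impossible for a set with two elements.

It follows that infinitely many of the classes $\mathcal F_{tp}(\mathcal C_m)^T$ are different. So are infinitely many of the classes $\mathcal M^+_{tp}(G_m)^T$. Indeed, replacing the zeros above by $\varepsilon$ exhibits $Q$ as a limit of members of $\mathcal M^+_{tp}(G_r)^T$, while $\mathcal M^+_{tp}(G_m)\subset\mathcal F_{tp}(\mathcal C_m)$ by the Hammersley–Clifford theorem.

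By contrast, the triangle is a rooted minor of $G_2$. So, with zeros permitted, $\mathcal M_{tp}(G_2)^T$ already contains every totally positive distribution over $T$.

## 7. Discussion

The distribution mentioned in the Introduction is proportional to $2^{(x_1+\dots+x_5-4)_+}$ on $\{0,1,2\}^5$. It is the test distribution of the complete graph on five nodes, which is not a minor of a planar graph. Theorem 4.1 gives such a distribution for every class of graphs that excludes a fixed minor.

The theorem also locates the difference from [16]. Suppose that each hidden variable may take values in a product of $d$ chains. This amounts to replacing each hidden node by $d$ mutually adjacent copies with the same neighbours, and Theorem 4.1 applies to the enlarged graph. For $d=|T|$, each observed node can use its own copy of every hidden component adjacent to it. Then $G^T$ is always a rooted minor, and unconditional precollapsibility returns.

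It was known that total positivity restricts what hidden variables can do. Holland and Rosenbaum [10] derived correlation inequalities for monotone models with one hidden variable. Živný, Cohen and Jeavons [17] showed that minimization over hidden variables cannot reduce every submodular function of four binary variables to pairwise ones. McQuillan [12] and Bulatov et al. [4] proved the analogue for summation, even in the limit. McQuillan's example $2^{(x_1+\dots+x_4-2)_+}$ has the same form as the factors of the test distribution, but his proof uses Fourier coefficients. These results concern one hidden variable or pairwise interactions in general, whereas the theorems above decide the question for each given graph or hypergraph. Lemma 3.1 is an equality case of the Ahlswede–Daykin inequality; equality in such inequalities was studied in [2]. For hidden variables in the models of [16] with restricted state spaces, see [13].

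Two questions are not settled here. First, the approximation statements concern a fixed graph or hypergraph. They do not show that the distance from the test distribution stays bounded away from zero as $G$ ranges over all graphs without the rooted minor $H$. Second, the theorems compare a marginal class with a model that has no hidden nodes. A criterion for $\mathcal M_{tp}(G_1)^T\subset\mathcal M_{tp}(G_2)^T$, with hidden nodes on both sides, remains to be found.

## References

1. Ahlswede, R. and Daykin, D.E. (1978) An inequality for the weights of two families of sets, their unions and intersections, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **43**, pp. 183–185.
2. Ahlswede, R. and Khachatrian, L.H. (1995) Towards characterizing equality in correlation inequalities, *European Journal of Combinatorics*, **16**, pp. 315–328.
3. Asmussen, S. and Edwards, D. (1983) Collapsibility and response variables in contingency tables, *Biometrika*, **70**, pp. 567–578.
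4. Bulatov, A.A., Dyer, M., Goldberg, L.A., Jerrum, M. and McQuillan, C. (2013) The expressibility of functions on the Boolean domain, with applications to counting CSPs, *Journal of the ACM*, **60**, article 32.
5. Evans, R.J. (2016) Graphs for margins of Bayesian networks, *Scandinavian Journal of Statistics*, **43**, pp. 625–648.
6. Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N. and Zwiernik, P. (2017) Total positivity in Markov structures, *The Annals of Statistics*, **45**, pp. 1152–1184.
7. Frydenberg, M. (1990) Marginalization and collapsibility in graphical interaction models, *The Annals of Statistics*, **18**, pp. 790–805.
8. Karlin, S. and Rinott, Y. (1980) Classes of orderings of measures and related correlation inequalities I, *Journal of Multivariate Analysis*, **10**, pp. 467–498.
9. Karp, R.M. (1975) On the computational complexity of combinatorial problems, *Networks*, **5**, pp. 45–68.
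10. Holland, P.W. and Rosenbaum, P.R. (1986) Conditional association and unidimensionality in monotone latent variable models, *The Annals of Statistics*, **14**, pp. 1523–1543.
11. Lauritzen, S., Uhler, C. and Zwiernik, P. (2021) Total positivity in exponential families with application to binary variables, *The Annals of Statistics*, **49**, pp. 1436–1459.
12. McQuillan, C. (2011) LSM is not generated by binary functions, arXiv:1110.0461.
13. Montúfar, G. and Rauh, J. (2015) Hierarchical models as marginals of hierarchical models, arXiv:1508.03606.
14. Robertson, N. and Seymour, P.D. (1995) Graph minors XIII: the disjoint paths problem, *Journal of Combinatorial Theory B*, **63**, pp. 65–110.
15. Rosset, D., Gisin, N. and Wolfe, E. (2018) Universal bound on the cardinality of local hidden variables in networks, *Quantum Information and Computation*, **18**, pp. 910–926.
16. Studený, M. (1997) On marginalization, collapsibility and precollapsibility, in *Distributions with Given Marginals and Moment Problems* (V. Beneš and J. Štěpán, eds.), Kluwer, Dordrecht, pp. 191–198.
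17. Živný, S., Cohen, D.A. and Jeavons, P.G. (2009) The expressive power of binary submodular functions, *Discrete Applied Mathematics*, **157**, pp. 3347–3358.
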